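# Covariate Adjusted Group Nearest Centroids and the Exact Minimax Misclassification Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Pathway-based classifiers keep the groups of genes whose means differ between phenotypes and discard the others, although the discarded genes carry information through their correlations. For group Nearest Shrunken Centroids (gNSC), Yang, Han, Irizarry and Liu (2014) stated an excess risk bound with two terms: one quadratic in the number $m$ of active variables, and one that accounts for these correlations. We determine the minimax excess risk in the same two-class Gaussian model, including its leading constant, for an arbitrary unknown covariance matrix and every $m=o(n)$. Its order is $m/n+\min(\rho,q/n)$, where $q$ is the number of inactive variables and $\rho$ is their share of the squared Mahalanobis distance. A closed-form classifier without tuning parameters attains the constant. We also find the minimax rate when the active groups may be arbitrarily weak. The correlation term of the earlier bound needs a correction: its power must be one, not two.

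## 1 Introduction

Expression studies measure many genes on few samples, and the genes come organized in pathways. Fisher's rule breaks down in this setting (Bickel and Levina 2004). Nearest Shrunken Centroids (Tibshirani et al. 2002) avoids the breakdown by discarding genes with small mean differences, and gNSC (Yang et al. 2014) discards whole pathways. However, a gene with equal class means can still help, because it may explain part of the noise in the informative genes (Cochran and Bliss 1948; Fan, Feng and Tong 2012). We ask how much of this information can be learned.

Existing theory imposes further structure. Shao et al. (2011) assume a sparse covariance matrix, Bing and Wegkamp (2023) a factor model, and Cai and Liu (2011) a sparse discriminant direction. Cai and Zhang (2019) obtain the minimax rate $m\log d/n$, up to constants, for an $m$-sparse direction in dimension $d$ with bounded eigenvalues. In the gNSC model only the mean difference is sparse, and the direction is typically dense. Exact error formulas are known for particular rules (Okamoto 1963; Memon and Okamoto 1970; Wang and Jiang 2018), but they do not bound the error of other classifiers.

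Let $\Delta$ be the Mahalanobis distance between the classes, and put

$$
\ell=\frac{\rho q}{q+\rho(n-q)_+}.
$$

We show that the minimax excess risk is given, up to a factor $1+o(1)$, by

$$
r(\Delta,\rho)=\frac{\phi(\Delta/2)}{4n}\Big\{m\Delta+\frac{4(m-1)}{\Delta}\Big\}
+\bar\Phi\Big(\frac\Delta2\sqrt{1-\ell}\Big)-\bar\Phi\Big(\frac\Delta2\Big). \tag{1.1}
$$

Here $\phi$ and $\bar\Phi$ are the standard Gaussian density and survival function. The formula holds for every ratio $q/n$, whether or not the excess risk vanishes. Specifically:

1. An explicit classifier attains (1.1) without knowing the active groups, $\Delta$ or $\rho$, under a signal condition much weaker than that of Yang et al.
2. No classifier improves on (1.1) in the worst case, even if the active groups are revealed.
3. With no signal condition, finding $s$ active groups among $K$ adds a term of exact order $s\log(eK/s)/n$. The constant in (1.1) survives whenever this term is of smaller order.

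Section 2 reviews gNSC and covariate adjustment. Section 3 gives the classifier and its properties. Section 4 applies them to the setting of the gNSC bound. The proofs are in Appendix A.

## 2 Background

### 2.1 Group Nearest Shrunken Centroids (gNSC)

gNSC soft-thresholds each group of centroid coordinates and classifies with a block-diagonal covariance estimate. Let $\mathcal M$ index the variables in the $s$ active groups, and let the group sizes be $O(\omega_0^2)=O(n^{\gamma_0})$ with $\gamma_0<1$. Write

$$
c_s=\|\mu_2-\mu_1\|^2,\qquad a_{n,d}=\|(\Sigma_{\mathcal{MM}})^{-1}-(\Sigma^{-1})_{\mathcal{MM}}\|.
$$

Yang et al. assume that every active group has a signal of constant size and that the within-group eigenvalues are bounded above. Their Theorem 3.4 states that the excess risk of gNSC is

$$
O_P\Big(c_s s^2\omega_0^4\,\frac{\log s\log\omega_0}{n}\Big)+c_s\,O(a_{n,d}^2). \tag{2.1}
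$$

### 2.2 Covariate Adjustment

Cochran and Bliss (1948) regress the discriminating variables on covariates known to have equal means, and apply Fisher's rule to the residuals. In fixed dimension, Okamoto (1963) expanded the error of Fisher's rule, which gives the first term of (1.1). Memon and Okamoto (1970) did the same for the adjusted rule.

With many covariates the adjustment should be shrunk. The closest work here is that of Dicker (2012, 2013) on James–Stein and optimal equivariant prediction in dense regression. For $q<n$, the quantity $\ell/(1-\ell)$ is, to first order, his oracle James–Stein risk at signal-to-noise ratio $\rho/(1-\rho)$. Our classifier combines these two ideas. Our contribution is its sharp analysis and a matching lower bound over all classifiers.

## 3 Method

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|w\|_\Sigma^2=w^T\Sigma w$. For a matrix $W$ and an index set $I$, $W_I^-$ denotes $(W_{II})^{-1}$ padded with zeros. Limits are taken as $n\to\infty$ along arbitrary sequences of parameters, so the bounds are uniform.

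### 3.1 Model

We observe $n/2$ independent samples from each of $N_d(\mu_1,\Sigma)$ and $N_d(\mu_2,\Sigma)$, where $\Sigma$ is any positive definite matrix. A new point comes from either class with probability $1/2$. Put $\delta=\mu_2-\mu_1$ and $\beta=\Sigma^{-1}\delta$.

The variables are partitioned into known groups $G_1,\dots,G_K$ of sizes $d_k$. The vector $\delta$ vanishes outside an unknown set $\mathcal S$ of $s$ groups. Let $\mathcal M$ be their union and $\mathcal N$ its complement, with $m=|\mathcal M|$ and $q=|\mathcal N|$. Define

$$
\Delta^2=\delta^T\Sigma^{-1}\delta,\qquad
\rho=1-\frac{\delta_{\mathcal M}^T(\Sigma_{\mathcal{MM}})^{-1}\delta_{\mathcal M}}{\Delta^2},\qquad
\tau=\frac{m+4(m-1)/\Delta^2}{n}+\ell .
$$

Let $\mathcal C(g)$ be the misclassification probability of $g$ given the training data. The excess risk is $\mathcal E(g)=\mathbb E\,\mathcal C(g)-\bar\Phi(\Delta/2)$.

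We have $\frac12\min(\rho,q/n)\le\ell\le\min(\rho,q/n)$. If $\Delta$ stays in a compact subset of $(0,\infty)$, then $r\asymp\tau$, and

$$
r=(1+o(1))\,\tfrac14\Delta\phi(\Delta/2)\,\tau\qquad\text{when }\ell\to0. \tag{3.1}
$$

### 3.2 Covariate Adjusted Group Nearest Centroids

Let $\hat\delta$ be the difference of the class means, $\bar x$ the overall mean, $W$ the within-class sum of squares matrix, and $\nu=n-2$. These statistics are independent, with

$$
\hat\delta\sim N(\delta,4\Sigma/n),\qquad \bar x\sim N\big(\tfrac{\mu_1+\mu_2}2,\Sigma/n\big),\qquad W\sim W_d(\nu,\Sigma).
$$

Put $T_I=\frac n4\hat\delta^TW_I^-\hat\delta$ and $L=\log(Kn^2)$.

**Selection.** Let $\hat{\mathcal S}$ consist of the groups for which $T_{G_k}$ exceeds the upper $e^{-L}$ quantile of its null law $\chi^2_{d_k}/\chi^2_{\nu-d_k+1}$.

**Adjustment.** Let $J$ be a set of groups whose union $I$ has $p$ variables. Set $w_J=0$ if $p=0$ or $p>n/2$. Otherwise let $\hat\beta_0=(\nu-p)W_I^-\hat\delta$. If $p<d$ and

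$$
d\le\nu-n/\log n, \tag{3.2}
$$

define

$$
\begin{gathered}
\hat\beta_1=(\nu-d)(W^{-1}-W_{I^c}^-)\hat\delta,\qquad
v=\frac{d-p}{\nu-d},\qquad
\kappa=\Big\{\frac{\log n}{\min(d-p,\nu-d)}\Big\}^{1/4},\\
\hat A=\hat\delta^T\hat\beta_0-\frac{4p}n,\qquad
\hat D=(\nu-d)\hat\delta^TW^{-1}\hat\delta-\frac{4d}n,\qquad
\hat\rho=1-\frac{\hat A}{\hat D},\\
\hat t=\frac{\hat\rho}{\hat\rho+v}\,1\{\hat\rho>\kappa v\},\qquad
w_J=(1-\hat t)\hat\beta_0+\hat t\hat\beta_1 .
\end{gathered}
$$

In the remaining cases set $\hat t=0$ and $w_J=\hat\beta_0$.

**Classification.** Let $g_w$ assign $x$ to class 2 when $w^T(x-\bar x)>0$. Our classifier is $\hat g=g_{w_{\hat{\mathcal S}}}$.

**Remark 3.1.** The vector $\hat\beta_0$ is Fisher's direction on the selected groups, and $\hat\beta_1$ is the Cochran–Bliss direction. The threshold in $\hat t$ removes the cost of estimating a very small $\rho$, in the spirit of the penalized Stein rule of Cavalier and Tsybakov (2001).

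### 3.3 Theoretical Properties

Fix constants $0<\Delta_-<\Delta_+<\infty$. We use the following assumptions, in which $C_0$ is a sufficiently large absolute constant.

**(A1)** $m=o(n)$, $q/\log n\to\infty$ and $\Delta\ge\Delta_-$.

**(A2)** $\max_k d_k\le n/2$ and $\log K=o(n)$.

**(A3)** $\delta_{G_k}^T(\Sigma_{G_kG_k})^{-1}\delta_{G_k}\ge C_0(\sqrt{d_kL}+L)/n$ for all $k\in\mathcal S$.

Under (A2), the right side of (A3) tends to zero uniformly in $k$.

#### 3.3.1 Estimation of the Discriminant Direction

**Theorem 3.1.** *(Estimation Error) Assume (A1). Let $w=w_{\mathcal S}$, and let $w^\perp$ be its component $\Sigma$-orthogonal to $\beta$. Then*

$$
\|w-\beta\|_\Sigma^2/\Delta^2=\ell+o_P(1).
$$

*If $\ell\to0$, there are events $\mathcal G$ of probability $1-O(n^{-2})$, determined by $(\hat\delta,W)$, on which $\|w-\beta\|_\Sigma\le o(1)\Delta$ and for which*

$$
\mathbb E[\|w^\perp\|_\Sigma^2;\mathcal G]\le\Delta^2\{(1+o(1))\tau-1/n\},\qquad
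\mathbb E[\|w-\beta\|_\Sigma^2;\mathcal G]\le\Delta^2\{(1+o(1))\tau+O(1/n)\}.
$$

#### 3.3.2 Sparsity Recovery and Misclassification Risk

**Theorem 3.2.** *(Sparsity Recovery) Under (A2) and (A3), $\mathbb P(\hat{\mathcal S}\ne\mathcal S)\le2n^{-2}$ for large $n$.*

**Theorem 3.3.** *(Misclassification Risk) Assume (A1)–(A3).*

*(i) We have $\mathcal E(\hat g)=O\big(m/n+\min(\rho,q/n)\big)$. If $\ell\to0$, then moreover $\mathcal E(\hat g)=O(e^{-\Delta^2/9}\tau+n^{-2})$.*

*(ii) If $\Delta\le\Delta_+$ and $\limsup\ell<1$, then $\mathcal E(\hat g)\le(1+o(1))\,r(\Delta,\rho)$.*

#### 3.3.3 Minimax Optimality

Let $\rho_n\in[0,1]$ be any sequence. Let $\Theta_0$ be the set of parameters for which some $\mathcal S$ with $s$ groups and $m$ variables satisfies

$$
\delta_{\mathcal N}=0,\qquad \Delta_-\le\Delta\le\Delta_+,\qquad \rho\le\rho_n.
$$

Let $\Theta_1$ be defined in the same way, with (A3) also required. Put

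$$
\mathcal R(\Theta)=\inf_g\sup_\Theta\mathcal E(g),\qquad
r_n^*=\max_{\Delta_-\le\Delta\le\Delta_+}r(\Delta,\rho_n),\qquad
\sigma_n=\frac{s\log(eK/s)}n,
$$

where the infimum is over all classifiers.

**Theorem 3.4.** *(Lower Bound) Under (A1), $\mathcal R(\Theta_0)\ge(1-o(1))r_n^*$. Under (A1) and (A2), the same holds for $\Theta_1$. Both bounds hold even when $\mathcal S$ is known.*

When $\ell\to1$, this says that no rule beats guessing in the worst case. That is the only case excluded by the condition on $\ell$ in Theorem 3.3(ii). The next theorem dispenses with (A2) and (A3).

**Theorem 3.5.** *(Arbitrarily Weak Groups) Assume (A1) and $\sigma_n\to0$.*

*(i) Fix $\epsilon>0$ and $\bar\ell<1$. There are a classifier $\tilde g$ and a constant $C$, depending only on $\epsilon,\bar\ell,\Delta_\pm$, such that whenever $\Delta\le\Delta_+$ and $\ell\le\bar\ell$, for large $n$,*

$$
\mathcal E(\tilde g)\le(1+\epsilon)\,r(\Delta,\rho)+C\sigma_n .
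$$

*(ii) If the groups have equal sizes and $s\ge2$, then $\mathcal R(\Theta_0)\ge c\sigma_n$ for some $c>0$ and large $n$.*

Together these results give our main conclusion.

**Corollary 3.1.** *(Exact Minimax Risk) Assume (A1).*

*(a) Under (A2), $\mathcal R(\Theta_1)=(1+o(1))\,r_n^*$.*

*(b) If $\sigma_n=o(r_n^*)$, then $\mathcal R(\Theta_0)=(1+o(1))\,r_n^*$.*

*(c) If $\sigma_n\to0$, the groups have equal sizes and $s\ge2$, then*

$$
\mathcal R(\Theta_0)\asymp\frac{m+s\log(eK/s)}{n}+\min\Big(\rho_n,\frac qn\Big).
$$

**Remark 3.2.** The classifier $\hat g$ runs in polynomial time, whereas $\tilde g$ searches over sets of groups. We do not determine the constant for $\Theta_0$ outside case (b). When $\ell$ does not vanish, our least favourable covariance matrices are ill-conditioned, so we make no claim about the constant under a fixed eigenvalue bound in that regime.

## 4 Application

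We now compare these results with (2.1).

### 4.1 The Estimation Term

When $\log K=o(n)$, the assumptions of Yang et al. imply (A2), (A3) and a lower bound on $\Delta$. Also $m=O(s\omega_0^2)$, and

$$
\rho\Delta^2=\delta_{\mathcal M}^T\{(\Sigma^{-1})_{\mathcal{MM}}-(\Sigma_{\mathcal{MM}})^{-1}\}\delta_{\mathcal M}\le c_sa_{n,d}.
$$

So under (A1), Theorem 3.3 gives

$$
\mathcal E(\hat g)=O\Big(\frac{s\omega_0^2}{n}+\min\Big\{\frac{c_sa_{n,d}}{\Delta^2},\frac dn\Big\}\Big).
$$

The first term is linear in $s\omega_0^2$, with neither logarithms nor the factor $c_s$. It vanishes for $s\omega_0^2=o(n)$, while the first term of (2.1) needs $s\omega_0^2=o(\sqrt n)$. The second term vanishes whenever $d=o(n)$, however large $a_{n,d}$ is.

### 4.2 The Correlation Term

The square on $a_{n,d}$ in (2.1) cannot be correct. Fix the groups. Let $u$ be the unit vector with equal entries on $\mathcal M$, and let $z$ be a unit vector supported on $\mathcal N$. Take

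$$
\mu_2=-\mu_1=u/2,\qquad \Sigma=I+\sqrt\rho\,(uz^T+zu^T),\qquad\rho=n^{-1/2}.
$$

Every within-group covariance is the identity, $\Delta^2=1/(1-\rho)$, and $a_{n,d}=\rho/(1-\rho)$. With probability tending to one, gNSC discards all inactive groups. Any rule that uses only $x_{\mathcal M}$ has error at least $\bar\Phi(1/2)$, hence excess risk at least of order $n^{-1/2}$. But (2.1) would give $O_P(1/n)$.

Changing the classifier does not restore the square. Take $m$ fixed, $q\ge n$ and $\rho_n=n^{-1/2}$. Use the prior of Appendix A.4.1, with the active coordinates rotated so that $e_1$ becomes $u$. By (F1) and (F2) below, with prior probability $1-O(n^{-2})$ we have $\|\Sigma-I\|=o(1)$, $a_{n,d}\le2\rho_n$, and a signal of constant size in every active group. Yet the Bayes excess risk is at least of order $n^{-1/2}$.

## Appendix A: Proofs

"With high probability" (w.h.p.) means with probability $1-O(n^{-2})$. Terms written $o(1)$ are deterministic. We pass to subsequences freely. We use four standard facts.

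**(F1)** (Birgé 2001, Lemma 8.1.) If $X\sim\chi^2_p(\lambda)$, each of the events $X-p-\lambda\ge2\sqrt{(p+2\lambda)x}+2x$ and $X-p-\lambda\le-2\sqrt{(p+2\lambda)x}$ has probability at most $e^{-x}$.

**(F2)** (Davidson and Szarek 2001.) If $W\sim W_p(\nu,I)$ and $p\le\nu$, then with probability at least $1-2e^{-x}$ the square roots of all its eigenvalues are within $\sqrt p+\sqrt{2x}$ of $\sqrt\nu$.

**(F3)** (From Muirhead 1982, Theorem 3.2.10.) For such $W$ and a unit vector $u$,

$$
W^{-1}u=U_1^{-1}\big(u+\zeta/\sqrt{U'}\big)\quad\text{in distribution},
$$

where $U_1\sim\chi^2_{\nu-p+1}$, $U'\sim\chi^2_{\nu-p+2}$ and $\zeta\sim N(0,I-uu^T)$ are independent. Moreover, $1/(u^TW^{-1}u)\sim\chi^2_{\nu-p+1}$ is independent of $u^TWu-1/(u^TW^{-1}u)\sim\chi^2_{p-1}$.

**(F4)** (The laws of Hotelling's statistic and of Rao's additional-information statistic; Rao 1973, Chapter 8.) If $z\sim N_p(\mu,\Sigma)$ is independent of $W\sim W_p(\nu,\Sigma)$, then $z^TW^{-1}z\sim\chi_p^2(\mu^T\Sigma^{-1}\mu)/\chi^2_{\nu-p+1}$. In our model, for $d\le\nu$ and $T=T_{\{1,\dots,d\}}$, conditionally on $T_{\mathcal M}$,

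$$
\frac{T-T_{\mathcal M}}{1+T_{\mathcal M}}\sim\frac{\chi^2_q(\lambda)}{\chi^2_{\nu-d+1}},\qquad\lambda=\frac{n\rho\Delta^2}{4(1+T_{\mathcal M})}.
$$

In each ratio the two chi-squared variables are independent.

### A.1 Proof of Theorem 3.1

Map observations by $\Sigma^{-1/2}$ and directions by $\Sigma^{1/2}$. Then $\Sigma=I$, $\delta=\beta$ and $\|\beta\|=\Delta$. The coordinate subspaces become subspaces $V_{\mathcal M}$ and $V_{\mathcal N}$ with $\beta\perp V_{\mathcal N}$. The matrix $W_I^-$ becomes the inverse of the compression of $W$ to $V_I$.

Let $P$ and $P'$ be the orthogonal projections onto $V_{\mathcal M}$ and $V_{\mathcal N}^\perp$. Both have rank $m$. Put

$$
\beta_0=P\beta,\qquad\eta=\beta-\beta_0,\qquad\varepsilon=\hat\delta-\beta,\qquad H=W/\nu-I.
$$

Then $P'\beta=\beta$, $\|\eta\|^2=\rho\Delta^2$, and $\operatorname{Cov}(Hu)=(\|u\|^2I+uu^T)/\nu$ for fixed $u$. Let $\mathcal G$ be the intersection of the high probability events below.

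**Step 1: the weight.** Steps 1 and 2 assume (3.2). Then $\kappa\to0$. Since $1+v=(\nu-m)/(\nu-d)$, we have $n/(\nu-d)\le2(1+v)$. Consequently

$$
1+\frac{\rho(n-q)}q=1+\frac\rho v+\frac{\rho(m+2)}q=(1+o(1))\Big(1+\frac\rho v\Big),
\qquad\text{so}\qquad \ell=(1+o(1))\frac{\rho v}{\rho+v}. \tag{A.1}
$$

By (F1) and (F4), w.h.p. $\hat D=\Delta^2(1+O(\kappa^2))$, $1+T_{\mathcal M}=O(\Delta^2)$, and

$$
\hat D-\hat A=\frac4n\{(\nu-d)(T-T_{\mathcal M})-q(1+T_{\mathcal M})\}
=\frac4n(1+T_{\mathcal M})\{\lambda+O(\kappa^2)(q+\lambda)\}.
$$

Hence $|\hat\rho-\rho|\le C\kappa^2(\rho+v)$. If $\hat\rho>\kappa v$, this forces $\hat\rho\le2\rho$. So on $\mathcal G$,

$$
\hat t\le2\rho/v. \tag{A.2}
$$

If $\rho/v$ is bounded away from zero, then $\hat\rho=(1+o(1))\rho>\kappa v$, and therefore

$$
|\hat t-t|\le o(1)(1-t),\qquad t=\rho/(\rho+v). \tag{A.3}
$$

**Step 2: the adjusted direction.** The matrix $Q=W^{-1}-W_{\mathcal N}^-$ has rank $m$, and $0\preceq Q\preceq W^{-1}$. As $W_{\mathcal N}^-\beta=0$,

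$$
\hat\beta_1=(\nu-d)W^{-1}\beta+(\nu-d)Q\varepsilon. \tag{A.4}
$$

By (F1) and (F3), the squared distance from the first term to $\beta$ is w.h.p. at most $C\Delta^2d/(\nu-d)$. By (F2), $\|W^{-1}\|\le Cn/(\nu-d)^2$ w.h.p. Since $\varepsilon$ is independent of $Q$, w.h.p.

$$
\|(\nu-d)Q\varepsilon\|^2\le Cn(m+\log n)/(\nu-d)^2. \tag{A.5}
$$

Also $n\log n/(\nu-d)^2\le4v\kappa^4$, because $\max(q,\nu-d)\ge n/4$. Thus on $\mathcal G$,

$$
\|\hat\beta_1-\beta\|^2\le C\Delta^2\{v+(1+v)^2m/n\}. \tag{A.6}
$$

**Step 3: expansion of $w$.** Call a random vector $R$ *negligible* if $\|R\|\le o(1)\Delta$ on $\mathcal G$ and $\mathbb E[\|R\|^2;\mathcal G]=o(\Delta^2\tau)$. Put

$$
Z_0=P(\varepsilon-H\beta_0),\qquad Z_1=P'\varepsilon-H\beta.
$$

We have the identity $\hat\beta_0=(1-m/\nu)(\beta_0+\nu W_{\mathcal M}^-Z_0)$. W.h.p. both $\|PHP\|$ and $\|P\varepsilon\|$ are $o(1)$, and $\mathbb E\|Z_0\|^2=O(\Delta^2m/n)$. So $\hat\beta_0-\beta_0-Z_0$ is negligible. Along subsequences there are three cases.

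*Case 1: (3.2) fails, or it holds and $\rho/v\to0$.* Here $\ell=(1+o(1))\rho$. If (3.2) fails, then $w=\hat\beta_0$. Otherwise (A.2) and (A.6) give

$$
\|w-\hat\beta_0\|^2\le C(\rho/v)^2\big[\Delta^2\{\rho+v+(1+v)^2m/n\}+\|\hat\beta_0-\beta_0\|^2\big].
$$

We have $(\rho/v)^2(\rho+v)=o(1)\rho$ and $\rho^2m/n=o(1)\rho$. Hence $w-\hat\beta_0$ is negligible. In this case set $t=0$.

*Case 2: (3.2) holds, $\rho/v$ is bounded away from zero, and $v\to0$.* Then $d/n=O(\tau)=o(1)$. W.h.p. $\|H\|$, $\|\varepsilon\|$ and $\|\nu Q-P'\|$ are all $o(1)$. From (A.4),

$$
\|\hat\beta_1-\beta-Z_1\|\le o(1)(\|\varepsilon\|+\|H\beta\|)+\Delta d/\nu,
$$

so this remainder is negligible. Take $t$ as in (A.3). Since $(1-t)^2\rho=O(\ell)$, the vector $(\hat t-t)(\hat\beta_1-\hat\beta_0)$ is negligible too.

In Cases 1 and 2 we have therefore shown that

$$
w=\beta-(1-t)\eta+(1-t)Z_0+tZ_1+\text{negligible}. \tag{A.7}
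$$

In both cases, $(1-t)\rho$ and $(1-t)^2\rho+t^2q/\nu$ each equal $(1+o(1))\ell$. The first claim of the theorem follows in these cases.

*Case 3: (3.2) holds, and both $\rho/v$ and $v$ are bounded away from zero.* Then $v$ is bounded and $\ell$ is bounded away from zero. By (F3), (A.4) and (A.5),

$$
\hat\beta_1=\beta+\Delta\zeta/\sqrt{\nu-d}+o_P(\Delta),
$$

where $\zeta$ is standard Gaussian on $\beta^\perp$. Since $\zeta^T\eta=O_P(\Delta)$, (A.1) and (A.3) give

$$
\|w-\beta\|^2/\Delta^2=(1-t)^2\rho+t^2v+o_P(1)=\ell+o_P(1).
$$

**Step 4: second moments.** Suppose $\ell\to0$. Then (A.7) holds, and it gives $\|w-\beta\|\le o(1)\Delta$ on $\mathcal G$. Put $\bar\beta=\beta/\Delta$, $\Pi=I-\bar\beta\bar\beta^T$ and $P_t=P+t(I-P)$. Then

$$
(1-t)Z_0+tZ_1=\{(1-t)P+tP'\}\varepsilon-P_tH\beta+(1-t)PH\eta.
$$

The last term has mean square $O(\Delta^2\ell m/n)=o(\Delta^2\tau)$. The first two terms are centred and independent.

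We have $\|\Pi P\|_F^2=m-1+\rho$ and $\|\Pi P'\|_F^2=m-1$. By convexity,

$$
\mathbb E\|\Pi\{(1-t)P+tP'\}\varepsilon\|^2\le\frac4n\{m-1+(1-t)\rho\}=\frac4n(m-1+o(1)).
$$

Since $\bar\beta^TP_t\bar\beta=1-(1-t)\rho\to1$,

$$
\mathbb E\|\Pi P_tH\beta\|^2=\frac{\Delta^2}\nu\{\|P_t\|_F^2-(\bar\beta^TP_t\bar\beta)^2\}=\frac{\Delta^2}\nu\{m-1+t^2q+o(1)\}.
$$

Adding the squared bias, which is at most $(1-t)^2\rho\Delta^2$, gives the bound for $w^\perp=\Pi w$. The components of the two random terms along $\bar\beta$ have variance $O(\Delta^2/n)$. This gives the bound for $w-\beta$. ∎

### A.2 Proof of Theorem 3.2

The probability of any false selection is at most $Ke^{-L}=n^{-2}$. Let $\nu_k=\nu-d_k+1\ge n/3$, and apply (F1) with $x=L+1=o(n)$ to both chi-squared variables in (F4). Because $d_k\sqrt{L/n}\le\sqrt{d_kL}$, the critical value of $\nu_kT_{G_k}$ is at most $d_k+C(\sqrt{d_kL}+L)$.

For $k\in\mathcal S$, the noncentrality $\lambda_k$ is at least $C_0(\sqrt{d_kL}+L)/4$. With probability at least $1-e^{-L}$,

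$$
\nu_kT_{G_k}\ge\big(d_k+\lambda_k-2\sqrt{(d_k+2\lambda_k)x}\big)\big(1-C\sqrt{x/n}\big)\ge d_k+\lambda_k/2-C'(\sqrt{d_kL}+L).
$$

For large $C_0$ this exceeds the critical value. A union bound completes the proof. ∎

### A.3 Proof of Theorem 3.3

Let $\cos(w)=w^T\delta/(\Delta\|w\|_\Sigma)$, with $\cos(0)=0$. If $w$ is independent of $\bar x$, integrating over $\bar x$ and the test point gives

$$
\mathbb E[\mathcal C(g_w)\mid w]=\bar\Phi\Big(\frac{\Delta\cos(w)}{2\sqrt{1+1/n}}\Big). \tag{A.8}
$$

Elementary geometry gives

$$
\cos(w)\ge\big(1-\|w-\beta\|_\Sigma^2/\Delta^2\big)^{1/2}\qquad\text{if }\|w-\beta\|_\Sigma<\Delta. \tag{A.9}
$$

By Theorem 3.2, we may replace $w_{\hat{\mathcal S}}$ by $w=w_{\mathcal S}$ at a cost of $O(n^{-2})$.

Suppose $\ell\to0$. On $\mathcal G$ we have $1-\cos(w)=(1+o(1))\|w^\perp\|_\Sigma^2/(2\Delta^2)=o(1)$. Also $1-\cos(w)/\sqrt{1+1/n}\le1-\cos(w)+1/(2n)$. The mean value theorem and Theorem 3.1 yield

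$$
\mathcal E(\hat g)\le(1+o(1))\,\tfrac14\Delta\,\phi\big((1-o(1))\Delta/2\big)\,\tau+O(n^{-2}).
$$

This proves (i) and, by (3.1), also (ii).

Suppose instead that $\ell$ is bounded away from zero. Then (i) is trivial. Part (ii) follows from (A.8), (A.9), the first claim of Theorem 3.1 and bounded convergence. ∎

### A.4 Proof of Theorem 3.4

The function $\log r$ is Lipschitz in $\Delta\in[\Delta_-,\Delta_+]$, uniformly in its other arguments. It therefore suffices to prove the bound $(1-o(1))r(\Delta_0,\rho_n)$ for each fixed $\Delta_0\in(\Delta_-,\Delta_+)$. Fix $\mathcal S$, assume $1\in\mathcal M$, and code the classes as $y=\pm1$. In this proof, $\ell$ and $\tau$ are evaluated at $(\Delta_0,\rho_n)$.

We construct priors with $\delta_{\mathcal N}=0$ that give probability $1-o(\tau)$ to the event

$$
\Delta\in[\Delta_-,\Delta_+],\qquad\rho\le\rho_n,\qquad\delta_1^2/\Sigma_{11}\ge c, \tag{A.10}
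$$

for some constant $c>0$. Excess risks lie in $[0,1]$. So $\mathcal R(\Theta_0)$ is at least the Bayes excess risk minus $o(\tau)$.

The same holds for $\Theta_1$. Replace $X_j$ by $X_j+MX_1$ for every $j\in\mathcal M\setminus\{1\}$. This known invertible map preserves $\Delta$, $\rho$ and the Bayes risk. As $M\to\infty$ with $n$ fixed, each $\delta_j^2/\Sigma_{jj}$ tends to $\delta_1^2/\Sigma_{11}$. The left side of (A3) is at least $\delta_j^2/\Sigma_{jj}$ for $j\in G_k$, and the right side is below $c$ for large $n$. Thus (A3) holds with prior probability $1-o(\tau)$ if $M=M_n$ is large enough.

#### A.4.1 The case $\ell\to0$

We use a conjugate prior, as in predictive discrimination (Geisser 1964), and augment the data so that the Bayes rule becomes linear.

**The prior.** Fix $\epsilon>0$ and let

$$
k=\lceil\epsilon n\rceil,\qquad p=\min\{q,\lceil n\sqrt\ell+\sqrt n\,\rceil\},\qquad\lambda=k+(1+\epsilon)p/\rho_n.
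$$

If $\rho_n=0$, take $p=0$ and omit all terms involving $p$. Otherwise $\log n\ll p\ll n$, and

$$
1/\rho_n+n/p\le1/\ell+1+1/\sqrt\ell=(1+o(1))/\ell. \tag{A.11}
$$

Let $X_{\mathcal N}\sim N(0,I)$ in both classes, and let $z$ denote its first $p$ coordinates. Writing $\delta$ for $\delta_{\mathcal M}$, let

$$
X_{\mathcal M}\mid X_{\mathcal N},y\ \sim\ N(\mu+y\delta/2+Bz,\ \Omega).
$$

Draw $\Omega^{-1}\sim W_m(k,I/k)$. Given $\Omega$, draw independently $\mu\sim N(0,\Omega/k)$, $\delta\sim N(\Delta_0e_1,4\Omega/k)$, and each column of $B$ from $N(0,\Omega/\lambda)$.

Here $\Delta^2=\delta^T\Omega^{-1}\delta$ and $\Sigma_{\mathcal{MM}}=\Omega+BB^T$. The inequality $(I+GG^T)^{-1}\succeq I-GG^T$ gives

$$
\rho\le\|B^T\Omega^{-1}\delta\|^2/\Delta^2\sim\chi^2_p/\lambda.
$$

By (F1) and (F2), w.h.p. $\rho\le\rho_n$, and $\|\Omega-I\|$, $\|\delta-\Delta_0e_1\|$ and $(BB^T)_{11}$ are all $o(1)$. So (A.10) holds w.h.p.

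**The Bayes rule.** Let $D$ be the training design, with rows $(1,y_i,z_i^T)$. It is independent of the parameters, and w.h.p. $D^TD\preceq n_0I$ with $n_0=(1+\epsilon)n$. Condition on such a design. Reveal $p+2$ further responses from the same regression, with design matrix $(n_0I-D^TD)^{1/2}$. This can only reduce the Bayes risk, and it makes the Gram matrix equal to $n_0I$.

Put $k'=k+n+p+2$, $n_1=n_0+k$ and $n_2=n_0+\lambda$. By conjugacy, the posterior has $\Omega^{-1}\sim W_m(k',\Psi^{-1})$ for a data-dependent matrix $\Psi$. Given $\Omega$, the vectors $\mu$, $\delta/2$ and the columns of $B$ are independent Gaussians with covariances $\Omega/n_1$, $\Omega/n_1$ and $\Omega/n_2$. Their means $\check\mu$, $\check\delta/2$ and $\check B$ do not depend on $\Omega$.

So for the test point, given the data and $(\Omega,z,y)$,

$$
X_{\mathcal M}\sim N(\check\mu+y\check\delta/2+\check Bz,\ \varsigma^2\Omega),\qquad\varsigma^2=1+2/n_1+\|z\|^2/n_2.
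$$

Integrating out $\Omega$ gives two multivariate $t$ laws with a common scale matrix proportional to $\Psi$. The Bayes rule is therefore the sign of $\check\delta^T\Psi^{-1}(X_{\mathcal M}-\check\mu-\check Bz)$. Its error given the data and $(\Omega,z)$ is

$$
\bar\Phi\bigg(\frac{\check\delta^T\Psi^{-1}\check\delta}{2\varsigma(\check\delta^T\Psi^{-1}\Omega\Psi^{-1}\check\delta)^{1/2}}\bigg)
=\bar\Phi\bigg(\frac{G}{2\varsigma\sqrt{1+U_2/U_1}}\bigg),\qquad G=(\check\delta^T\Omega^{-1}\check\delta)^{1/2}.
$$

Here $U_1\sim\chi^2_{k'-m+1}$ and $U_2\sim\chi^2_{m-1}$. They come from (F3), applied to $\Psi^{1/2}\Omega^{-1}\Psi^{1/2}$ in the direction of $\Psi^{-1/2}\check\delta$.

**The Bayes excess risk.** Given the data and $\Omega$, we have $\Delta^2=G_1^2+4U_3/n_1$, where $G_1\sim N(G,4/n_1)$ and $U_3\sim\chi^2_{m-1}$. The conditional mean of $\bar\Phi(G_1/2)$ is $\bar\Phi(G/(2\sqrt{1+1/n_1}))$. Hence the Bayes excess risk equals

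$$
\mathbb E\bigg[\bar\Phi\bigg(\frac{G}{2\varsigma\sqrt{1+U_2/U_1}}\bigg)-\bar\Phi\bigg(\frac{G}{2\sqrt{1+1/n_1}}\bigg)\bigg]
+\mathbb E\big[\bar\Phi(G_1/2)-\bar\Phi(\Delta/2)\big].
$$

Both integrands are nonnegative. Since $\Delta\to\Delta_0$ in probability, so do $G$ and $G_1$. By the mean value theorem, the sum of the integrands is at least $\{\Delta_0\phi(\Delta_0/2)/4-o_P(1)\}_+\,Y$, where

$$
Y=\frac1{n_1}+\frac{\|z\|^2}{n_2}+\frac{U_2}{k'}+\frac{4U_3}{n_1\Delta_0^2}.
$$

Minkowski's inequality gives $\mathbb EY^2\le3(\mathbb EY)^2$, so $Y/\mathbb EY$ is uniformly integrable. By (A.11), $\mathbb EY\ge\tau/(1+2\epsilon+o(1))$. Letting $\epsilon\downarrow0$ and using (3.1) proves this case.

#### A.4.2 The case $\ell\to\ell_0>0$

We make the prior nearly invariant under triangular transformations, a device from Hunt–Stein theory (Kiefer 1957). This turns the problem into a sequential one, in which we choose the least favourable variance profile explicitly.

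**The prior.** We may assume that $\rho_n\to\rho_\infty>0$ and $\min(q/n,1)\to\gamma_\infty>0$. Fix $\rho_0\in(0,\rho_\infty)$ and $\gamma\in(0,\gamma_\infty)$. Put

$$
p=\lfloor\gamma n\rfloor,\qquad A=(1-\rho_0)\Delta_0^2,\qquad b=\frac{\rho_0(1-\gamma)}\gamma,\qquad F(x)=\frac{bx}{1-(1+b)x}.
$$

The function $F$ is smooth and increasing on $[0,\gamma]$, and $F(\gamma)=\rho_0/(1-\rho_0)$.

For $j\le p$, draw independent $\vartheta_j\sim N(0,f_j)$ with $f_j=F'(j/n)/n$. Generate each observation by

$$
X_1=y\sqrt A/2+u,\qquad\xi_j=\vartheta_ju+\varepsilon_j,
$$

where $u$ and the $\varepsilon_j$ are independent standard Gaussians. The first $p$ inactive coordinates form the row vector $(\xi_1,\dots,\xi_p)\Gamma$. Here $\Gamma$ is a unit upper triangular parameter, drawn independently as described below. All other coordinates are independent standard noise.

For every $\Gamma$, we have $\Delta^2=A(1+\|\vartheta\|^2)$ and $\rho=\|\vartheta\|^2/(1+\|\vartheta\|^2)$. These converge in probability to $\Delta_0^2$ and $\rho_0$. So (A.10) holds with probability tending to one.

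**Reduction to residuals.** Index the test point by $0$, and use bold letters for training vectors in $\mathbb R^n$. Let $\Xi_j=(\boldsymbol\xi_1,\dots,\boldsymbol\xi_{j-1})$, and let $\Pi_j$ project onto its column space. Define

$$
\mathbf g_j=\Xi_j(\Xi_j^T\Xi_j)^{-1}\xi_{0,<j},\qquad
\mathbf R_j=(I-\Pi_j)\boldsymbol\xi_j,\qquad
R_{0j}=\xi_{0j}-\mathbf g_j^T\boldsymbol\xi_j.
$$

The column $(R_{0j},\mathbf R_j)$ is column $j$ of the $(n+1)\times p$ matrix $\xi$ minus a combination of earlier columns. Thus $\xi=RV$ for a unit upper triangular matrix $V$. Both $\Pi_j$ and $\mathbf g_j$ are functions of the first $j-1$ columns of $R$.

Take $\Gamma=D^{-1}\Gamma_1D$, where $D=\operatorname{diag}(M,M^2,\dots,M^p)$ and $\Gamma_1$ is unit upper triangular with independent standard Gaussian entries above the diagonal. For fixed $V$,

$$
V\Gamma=D^{-1}(DVD^{-1})\Gamma_1D,\qquad DVD^{-1}\to I\quad\text{as }M\to\infty.
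$$

Left multiplication by $DVD^{-1}$ acts on the Gaussian entries of $\Gamma_1$ as an affine map tending to the identity. So the total variation distance between the laws of $V\Gamma$ and $\Gamma$ tends to zero.

By dominated convergence, we can choose $M=M_n$ so that replacing $\xi\Gamma$ by $R\Gamma$ changes the joint law of the observations and $y_0$ by at most $1/n$ in total variation. The matrix $R\Gamma$ is a randomization of $R$. It therefore suffices to find the limiting Bayes error for predicting $y_0$ from $(\mathbf u,X_{01},R)$.

**The likelihood.** Under $y_0=\pm1$, the test noise $u_0$ equals $u^\pm=X_{01}\mp\sqrt A/2$. Put

$$
\mathbf a_j=(I-\Pi_j)\mathbf u,\qquad\hat u_j=\mathbf g_j^T\mathbf u,\qquad\varsigma_j^2=1+\|\mathbf g_j\|^2.
$$

Condition on $y_0$, $\mathbf u$, $X_{01}$ and the earlier columns. Then

$$
\mathbf R_j=\vartheta_j\mathbf a_j+(I-\Pi_j)\boldsymbol\varepsilon_j,\qquad
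R_{0j}=\vartheta_j(u_0-\hat u_j)+(\varepsilon_{0j}-\mathbf g_j^T\boldsymbol\varepsilon_j).
$$

The two noise terms are independent because $\Pi_j\mathbf g_j=\mathbf g_j$. The conditional law of $\mathbf R_j$ does not involve $y_0$. Given $\mathbf R_j$ as well,

$$
R_{0j}\sim N\big(\hat\vartheta_j(u^\pm-\hat u_j),\,v_j^\pm\big),\qquad v_j^\pm=\varsigma_j^2+\hat f_j(u^\pm-\hat u_j)^2, \tag{A.12}
$$

where $\hat f_j=f_j/(1+f_j\|\mathbf a_j\|^2)$ and $\hat\vartheta_j=\hat f_j\mathbf a_j^T\mathbf R_j$. These laws depend on the earlier columns only through $R$, so they determine the likelihood of the reduced data.

**Limits of the coefficients.** We claim that, uniformly in $j\le p$ and with $x=j/n$,

$$
\frac{\|\mathbf a_j\|^2}n=1-(1+b)x+o_P(1),\qquad
\varsigma_j^2=\frac1{1-x}+o_P(1),\qquad
\hat u_j=O_P(\sqrt{\log n}). \tag{A.13}
$$

Write $\Xi_j^T\Xi_j=W_j+\zeta_j\zeta_j^T$ with $\zeta_j=\Xi_j^T\mathbf u/\|\mathbf u\|$. Given $(\vartheta,\mathbf u)$, the matrix $W_j\sim W_{j-1}(n-1,I)$ is independent of $\zeta_j\sim N(\|\mathbf u\|\vartheta_{<j},I)$. By (F2) and interlacing, $\max_j\|W_j^{-1}\|=O_P(1/n)$.

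When $j/n\to x$, (F4) gives

$$
\frac{\|\mathbf a_j\|^2}{n}=\frac{\|\mathbf u\|^2/n}{1+\zeta_j^TW_j^{-1}\zeta_j}\to\frac{1-x}{1+F(x)}=1-(1+b)x,
\qquad
\xi_{0,<j}^TW_j^{-1}\xi_{0,<j}\to\frac x{1-x},
$$

in probability. The matrix $W_j^{-1}-(\Xi_j^T\Xi_j)^{-1}$ has rank at most one and norm $O_P(1/n)$. Given $\vartheta$ and the training data, $\xi_0\sim N(0,I+\vartheta\vartheta^T)$. So $\|\mathbf g_j\|^2\to x/(1-x)$ as well.

Both $\|\mathbf a_j\|$ and $\|\mathbf g_j\|$ are monotone in $j$, the latter because $\mathbf g_j$ is the minimum-norm solution of $\Xi_j^T\mathbf g=\xi_{0,<j}$. The limits are continuous, so the convergence is uniform.

Finally, $\hat u_j$ is a linear form in $\xi_{0,<j}$ with coefficient vector $(\Xi_j^T\Xi_j)^{-1}\Xi_j^T\mathbf u$. These vectors have norm $O_P(1)$ uniformly in $j$. A Gaussian union bound completes (A.13).

Given the earlier columns, $\hat\vartheta_j\sim N(0,f_j-\hat f_j)$. Since $F'(x)=b/\{1-(1+b)x\}^2$, (A.13) gives

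$$
\frac{f_j-\hat f_j}{\varsigma_j^2}
=\frac{f_j}{\varsigma_j^2}\cdot\frac{f_j\|\mathbf a_j\|^2}{1+f_j\|\mathbf a_j\|^2}
=f_j\Big\{\frac b{1+b}+o_P(1)\Big\}
$$

uniformly in $j$. The martingale $\sum_j\{\hat\vartheta_j^2-(f_j-\hat f_j)\}/\varsigma_j^2$ has variance $O(1/n)$. Hence, in probability,

$$
A+A\sum_j\frac{\hat\vartheta_j^2}{\varsigma_j^2}\ \to\ A+\frac{AbF(\gamma)}{1+b}
=\Delta_0^2\Big\{1-\frac{\rho_0\gamma}{\gamma+\rho_0(1-\gamma)}\Big\}=:\Delta_*^2. \tag{A.14}
$$

**The limiting error.** Under $y_0=1$, let $z_j$ be the standardized innovations in (A.12), and put $\omega_j=v_j^+/v_j^--1$. The log-likelihood ratio is

$$
\Lambda=\frac A2+\sqrt A\,u_0+\sum_j\bigg\{\frac{A\hat\vartheta_j^2}{2v_j^-}-\frac{\sqrt{Av_j^+}\,\hat\vartheta_j}{v_j^-}z_j+\frac{\omega_jz_j^2-\log(1+\omega_j)}2\bigg\}.
$$

By (A.13), both $v_j^\pm-\varsigma_j^2$ and $\omega_j$ are uniformly $O_P(\log n/n)$. So $\sum_j\{\omega_j-\log(1+\omega_j)\}=o_P(1)$. The martingale $\sum_j\omega_j(z_j^2-1)$ has predictable variation $o_P(1)$, so it too is $o_P(1)$.

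The terms linear in $u_0,z_1,\dots,z_p$ form a martingale $N$ with conditionally Gaussian increments. By (A.14), its total predictable variation $\langle N\rangle$ tends to $\Delta_*^2$. It therefore converges in law to $N(0,\Delta_*^2)$. To see this, take expectations of the martingale $\exp(\mathrm i tN+t^2\langle N\rangle/2)$, stopped before $\langle N\rangle$ exceeds $\Delta_*^2+1$.

Thus $\Lambda\Rightarrow N(\Delta_*^2/2,\Delta_*^2)$. The same argument gives this limit for $-\Lambda$ under $y_0=-1$. The Bayes error from the reduced data tends to $\bar\Phi(\Delta_*/2)$, while the prior mean of $\bar\Phi(\Delta/2)$ tends to $\bar\Phi(\Delta_0/2)$.

As $\rho_0\uparrow\rho_\infty$ and $\gamma\uparrow\gamma_\infty$, we have $\Delta_*^2\to\Delta_0^2(1-\ell_0)$. Since $m/n\to0$, the resulting lower bound is $\lim r(\Delta_0,\rho_n)$. ∎

### A.5 Proof of Theorem 3.5

**(i)** We use penalized hold-out selection (see Massart 2007). Fix a small $\alpha>0$. Hold out a balanced sample of size $n'=2\lceil\alpha n/2\rceil$, with statistics $\hat\delta'$ and $W'$. Compute every $w_J$ from the remaining data.

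Put $\pi_J=2|J|\log(eK/|J|)$, so that $\sum_{J\ne\emptyset}e^{-\pi_J}\le1$. Among nonempty $J$ with $\pi_J\le c_1n$, let $\hat J$ minimize

$$
\mathcal L(w_J)+C_1\pi_J/n,\qquad\mathcal L(w)=w^TW'w/(n'-2)-2w^T\hat\delta'.
$$

The constants $c_1$ and $C_1$ are chosen below. Set $\tilde g=g_{w_{\hat J}}$, centred at the mean $\bar x$ of the full sample. This mean is independent of $w_{\hat J}$, so (A.8) applies. The set $\mathcal S$ is a candidate for large $n$, because $\sigma_n\to0$.

Work in the coordinates of Appendix A.1, with primes for held-out quantities. For $h_J=w_J-\beta$,

$$
\mathcal L(w_J)-\mathcal L(\beta)-\|h_J\|^2=h_J^TH'h_J+2h_J^T(H'\beta-\varepsilon').
$$

Condition on the data not held out, and let $0\le x\le c_1n$. Apply (F2) on a plane containing $h_J$ and $\beta$, and a Gaussian tail bound to $h_J^T\varepsilon'$. With probability at least $1-4e^{-x}$, simultaneously for all candidates, the right side has absolute value at most

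$$
C\sqrt{(\pi_J+x)/n'}\,\{\|h_J\|^2+(1+\Delta_+)\|h_J\|\}\le\alpha\|h_J\|^2+C_1(\pi_J+x)/n.
$$

The last inequality holds when $c_1$ is small and $C_1$ is large in terms of $\alpha$ and $\Delta_+$. The definition of $\hat J$ then gives

$$
(1-\alpha)\|h_{\hat J}\|^2\le(1+\alpha)\|h_{\mathcal S}\|^2+2C_1(\pi_{\mathcal S}+X)/n,
$$

for a random $X\ge0$ with $\mathbb P(X>x)\le4e^{-x}$ on $[0,c_1n]$. In particular, $X\le2\log n$ w.h.p., and $\mathbb E[X;X\le2\log n]\le4$.

The product $n\ell$ is nondecreasing in $n$. So holding out data multiplies $\ell$ and $\tau$ by at most $n/(n-n')=1+O(\alpha)$.

If $\ell\to0$, the last bound of Theorem 3.1, with (A.8), (A.9) and $1/n\le\sigma_n$, gives

$$
\mathcal E(\tilde g)\le(1+O(\alpha)+o(1))\,r+C\sigma_n.
$$

If $\ell$ is bounded away from zero, then $\|h_{\hat J}\|^2/\Delta^2\le(1+O(\alpha))\ell+o_P(1)$. The same conclusion follows, because the derivative of $x\mapsto\bar\Phi(\Delta\sqrt{1-x}/2)$ is bounded above and away from zero on $[0,(1+\bar\ell)/2]$. Taking $\alpha$ small proves (i).

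**(ii)** This is a Fano argument of the kind used by Azizyan, Singh and Wasserman (2013) and Cai and Zhang (2019). If $K-1<4(s-1)$, or if $n\sigma_n$ is bounded by a fixed large constant, then $\sigma_n=O(m/n)$ and Theorem 3.4 suffices.

Otherwise, Lemma 4.10 of Massart (2007) provides vectors $\omega\in\{0,1\}^{K-1}$ of weight $s-1$, with pairwise Hamming distances at least $(s-1)/2$. The logarithm of their number is at least $c(s-1)\log\{(K-1)/(s-1)\}\ge c'n\sigma_n$.

Let $u_\omega$ have entries $(\sqrt{1-a^2},\,a\omega/\sqrt{s-1})$ on the first coordinates of the $K$ groups, and zeros elsewhere. The parameters $\Sigma=I$ and $\mu_2=-\mu_1=\Delta_-u_\omega/2$ belong to $\Theta_0$. Distinct vectors satisfy $a^2/2\le\|u_\omega-u_{\omega'}\|^2\le2a^2$. The Kullback–Leibler divergences between the training laws are at most $n\Delta_-^2a^2/4$.

Let $Z\sim N(0,I)$, and let $g_u^*$ be the Bayes rule at $u$. The excess error of a fixed rule $g$ at $u$ is

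$$
e^{-\Delta_-^2/8}\,\mathbb E\big[\sinh(\Delta_-|u^TZ|/2);\ g(Z)\ne g_u^*(Z)\big].
$$

The sum of its excess errors at $u$ and $u'$ is thus at least

$$
c\,\mathbb E\big[\min(|u^TZ|,|u'^TZ|);\ g_u^*(Z)\ne g_{u'}^*(Z)\big]\ge c'\|u-u'\|^2,
$$

by polar coordinates in the plane of $u$ and $u'$. So a rule has excess error below $c'a^2/4$ for at most one $\omega$. Take $a^2$ to be a small constant multiple of $\sigma_n$. Fano's inequality then proves (ii). ∎

### A.6 Proof of Corollary 3.1

The lower bounds follow from Theorems 3.4 and 3.5(ii). For the upper bounds, note that $r$ increases with $\rho$, and evaluate $\ell$ at $\rho_n$. Along subsequences where $\ell$ stays away from one, apply Theorem 3.3(ii) for (a) and Theorem 3.5(i) for (b) and (c), letting $\epsilon\downarrow0$ in (b). Along subsequences where $\ell\to1$, a constant rule has excess risk $1/2-\bar\Phi(\Delta/2)=(1+o(1))\,r(\Delta,\rho_n)$. ∎
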